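# Mehrotra's Method for Linear Programs Converges from Strictly Feasible Points with a Common Stepsize and Can Cycle with Separate Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mehrotra's predictor-corrector method with the full corrector, the cubic centering rule, and steps that cover a fixed fraction $\tau$ of the distance to the boundary. No neighbourhood of the central path is imposed. For linear programs and a common primal and dual stepsize, we prove that the duality gap tends to zero from every strictly feasible starting point and for every $\tau\in(0,1)$. The same holds for monotone linear complementarity problems if the step is also capped so that the gap decreases. Any positive lower bound on the centering parameter makes the convergence globally Q-linear.With separate primal and dual stepsizes the method can fail. For every rational $\tau\in[40/41,1)$, we construct a linear program on which it alternates between two strictly feasible points.

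**Key words.** Linear programs, complementarity problems, interior-point methods, predictor-corrector methods, global convergence, cycling.

## 1 Introduction

Write $Q(z):=x^Ts$ for $z=(x,s)\in\mathbb R^n\times\mathbb R^n$. Let $\mathcal A$ be a translate of an $n$-dimensional subspace $L$ on which $Q$ is nonnegative. The *monotone linear complementarity problem* asks for a vector $z$ with
$$z\in\mathcal A,\qquad z\ge0,\qquad Q(z)=0. \tag{1}$$
A point $z\in\mathcal A$ with $z>0$ is *strictly feasible*. For positive semidefinite $M$, the choice $\mathcal A=\{(x,Mx+q)\}$ gives the standard problem LCP$(q,M)$. The optimality conditions of the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{2}$$
correspond to $L=\ker A\times\operatorname{range}A^T$. In this case $Q$ vanishes on $L$.

Our starting point is Kanzow's inexact QP-based method for nonlinear complementarity problems [3]. Its subproblems are of the form (1). In the experiments of [3], they are solved by Newton steps that cover the fraction $0.99995$ of the way to the boundary, with no control of centrality. Convergence of this inner solver is not proved there, and a more refined interior-point method is suggested as an improvement. The natural candidate is Mehrotra's predictor-corrector method [7], with the fixed-fraction step of [6, 12]. This raises the question whether that method is guaranteed to reach a prescribed accuracy.

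As far as we know, the question has been open even for linear programs. Nocedal and Wright [8, Section 14.2] note the lack of a convergence theory and remark that the method can diverge, but we know of no published proof of a failure. The available results concern modified methods:

- Kojima, Megiddo and Mizuno [4] avoid neighbourhoods. They treat the uncorrected Newton direction and restrict the step further when the boundary is close.
- Zhang and Zhang [15] and Salahi, Peng and Terlaky [9] prove polynomial bounds for Mehrotra-type methods that are confined to a neighbourhood of the central path. The arc-search methods of Yang [13] also enforce a neighbourhood.
- Cartis [1] proves failure of a related method, whose corrector is built from the centered Newton direction and which does not use Mehrotra's centering rule.

For the local behaviour, see Tapia et al. [10].

We show that, for strictly feasible starting points, the answer depends on whether the primal and dual stepsizes are equal.

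1. With a common stepsize, the method converges on every linear program, from every strictly feasible point and for every $\tau\in(0,1)$, without any safeguard (Theorem 3.5). For general problems (1), we add one upper bound on the step. This bound is never active for linear programs.
2. If the centering parameter has a positive lower bound, the iterates stay in a wide neighbourhood of the central path without being forced to, and the gap decreases Q-linearly (Theorem 3.6).
3. With separate stepsizes, as in the textbook version [8, 12], the method can cycle for every rational $\tau\in[40/41,1)$ (Theorem 5.1). This range includes $0.99$ and $0.99995$.

Arbitrary positive starting points for linear programs are covered through the homogeneous self-dual model. There the unmodified centering rule solves every program with strictly feasible primal and dual. With a positive lower bound on the centering parameter, the method solves every linear program or certifies primal or dual infeasibility. We do not prove a polynomial bound, and we do not treat infeasible starts without the homogeneous model.

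Section 2 collects two standard estimates. Section 3 states the algorithm and proves convergence. Section 4 applies the results to the homogeneous model and to the subproblems of [3]. Section 5 contains the cycling example, and Section 6 some closing comments.

Concerning notation, vector inequalities are meant componentwise, and $e$ is the vector of ones. For $z=(x,s)$ we write $p_i:=x_is_i$ and $\mu(z):=Q(z)/n$. The *relative components* of a direction $d=(d^x,d^s)$ at $z>0$ are the numbers $d^x_i/x_i$ and $d^s_i/s_i$. When we discuss a single iteration, we drop the index $k$ and mark the next iterate by a superscript $+$.

## 2 Mathematical Background

The following two facts are well known; compare [5, 12].

**Lemma 2.1** *Let $z>0$ and $r\in\mathbb R^n$. There is exactly one $d\in L$ with $s_id_i^x+x_id_i^s=r_i$ for all $i$. It satisfies*
$$2d_i^xd_i^s=\frac{r_i^2}{p_i}-p_i\Big[\Big(\frac{d_i^x}{x_i}\Big)^2+\Big(\frac{d_i^s}{s_i}\Big)^2\Big],\qquad d_i^xd_i^s\le\frac{r_i^2}{4p_i}, \tag{3}$$
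$$\sum_ip_i\Big[\Big(\frac{d_i^x}{x_i}\Big)^2+\Big(\frac{d_i^s}{s_i}\Big)^2\Big]\le\sum_i\frac{r_i^2}{p_i}. \tag{4}$$

**Proof.** Squaring the $i$th equation gives the identity in (3), and the inequality follows from $4ab\le(a+b)^2$. Summing the identity and using $Q(d)\ge0$ gives (4). By (4), the linear map $d\mapsto r$ is injective on $L$, hence bijective. □

We call $d$ the *direction with right-hand side $r$*.

**Lemma 2.2** *If $z,\tilde z\in\mathcal A$, then $x^T\tilde s+s^T\tilde x\le Q(z)+Q(\tilde z)$. In particular, if a strictly feasible point exists, every set $\{z\in\mathcal A\mid z\ge0,\ Q(z)\le C\}$ is bounded.*

**Proof.** Expand $Q(z-\tilde z)\ge0$. □

## 3 The Predictor-Corrector Method

### 3.1 Statement of Algorithm

**Algorithm 3.1** *(Mehrotra's Method with a Common Stepsize)*

(S.0) Choose a strictly feasible $z^0$, $\tau\in(0,1)$ and $\sigma_{\min}\in[0,1)$. Set $k:=0$.

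(S.1) *(Predictor)* At $z=z^k$, let $\Delta z^a$ be the direction with right-hand side $-p$. Set $\mu_k:=\mu(z)$ and
$$\alpha_k:=\max\{\alpha\in[0,1]\mid z+\alpha\Delta z^a\ge0\},$$
$$\mu_k^a:=\mu(z+\alpha_k\Delta z^a),\qquad\sigma_k:=\max\{\sigma_{\min},(\mu_k^a/\mu_k)^3\}.$$

(S.2) *(Corrector)* Let $\Delta z$ be the direction with right-hand side
$$r_i:=\sigma_k\mu_k-p_i+h_i,\qquad h_i:=-\Delta x_i^a\Delta s_i^a.$$

(S.3) *(Stepsize)* Let $\hat t_k:=\sup\{t\ge0\mid z+t\Delta z\ge0\}$ and
$$t_k:=\min\Big\{1,\ \tau\hat t_k,\ \frac{(1-\sigma_k)n\mu_k}{2Q(\Delta z)}\Big\},$$
where the last entry is $+\infty$ if $Q(\Delta z)=0$.

(S.4) *(Update)* Set $z^{k+1}:=z+t_k\Delta z$, increase $k$, and return to (S.1).

Mehrotra's centering rule is the case $\sigma_{\min}=0$. For linear programs $Q(\Delta z)=0$, so (S.3) is the usual rule $t_k=\min\{1,\tau\hat t_k\}$.

Put $\kappa:=1-\tau$. Since $t\le\tau\hat t$, we have $z^+\ge\kappa z$. Hence all iterates are strictly feasible.

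**Lemma 3.2** *In every iteration:*

(a) *$1-\alpha\le\mu^a/\mu\le1-3\alpha/4$ and $0\le z+\alpha\Delta z^a\le(2-\alpha)z$. In particular, $\sigma<1$.*

(b) *$r_i\ge\sigma\mu-\frac54p_i$, $\ |h_i|\le n\mu/4$, and $|r_i|\le2n\mu$.*

(c) *$p_i^+\ge\kappa^2p_i$ and $p_i^+\ge\kappa t\sigma\mu/2$.*

(d) *$\mu^+\le(1-t(1-\sigma)/2)\mu$.*

**Proof.** By (3), $h_i\ge-p_i/4$. Thus $0\le Q(\Delta z^a)=-\sum_ih_i\le n\mu/4$.

The first part of (a) now follows from $\mu^a=(1-\alpha)\mu+\alpha^2Q(\Delta z^a)/n$. For the second part, the numbers $1+\alpha\Delta x_i^a/x_i$ and $1+\alpha\Delta s_i^a/s_i$ are nonnegative and have sum $2-\alpha$.

Since $\sum_jh_j\le0$, we have $h_i\le\sum_{j\ne i}p_j/4\le n\mu/4$. Together with $h_i\ge-p_i/4$, this gives (b).

For (c), let $\xi:=x_i^+/x_i\ge\kappa$ and $\zeta:=s_i^+/s_i\ge\kappa$. By (b),
$$p_i(\xi+\zeta)=2p_i+tr_i\ge(2-\tfrac54t)p_i+t\sigma\mu. \tag{5}$$
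Now use $\xi\zeta\ge\kappa^2$ and $\xi\zeta\ge\kappa(\xi+\zeta)/2$.

Finally, (d) follows from (S.3) and
$$n\mu^+=(1-t(1-\sigma))n\mu-tQ(\Delta z^a)+t^2Q(\Delta z). \tag{6}$$
□

By Lemmas 2.2 and 3.2 (d), the iterates are bounded. The next lemma shows that progress can be slow only if some product is small compared with $\mu$.

**Lemma 3.3** *For each $\gamma\in(0,1]$ there is a $\delta>0$, depending only on $\gamma,n,\tau,\sigma_{\min}$, such that $\min_ip_i\ge\gamma\mu$ implies $\mu^+\le(1-\delta)\mu$.*

**Proof.** By (4), the relative components of $\Delta z^a$ have modulus at most $\sqrt{n/\gamma}$. Hence $\alpha\ge\sqrt{\gamma/n}$, and Lemma 3.2 (a) bounds $1-\sigma$ away from zero.

By Lemma 3.2 (b), $\sum_ir_i^2/p_i\le4n^3\mu/\gamma$. Therefore (4) gives $\hat t\ge\gamma/(2n^{3/2})$, and (3) gives $Q(\Delta z)\le n^3\mu/\gamma$. So $t$ is bounded away from zero as well, and Lemma 3.2 (d) applies. □

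### 3.2 Global Convergence

A single small product may decrease in a step. However, a group of products that is much smaller than all the others has an increasing sum. Put
$$\varepsilon:=\frac{\kappa^2}{8n^3}.$$

**Lemma 3.4** *Let $J$ be a nonempty proper subset of $\{1,\dots,n\}$, and set*
$$P:=\sum_{i\in J}p_i,\qquad P^+:=\sum_{i\in J}p_i^+,\qquad\pi:=\min_{i\notin J}p_i.$$
*Then:*

(a) *$P^+\ge P+t(\sigma\mu-\frac54P)-t^2n^3\mu^2/\pi$.*

(b) *If $P^+\le\varepsilon\sigma^2\pi$, then $P^+\ge P+t\sigma\mu/2$.*

**Proof.** We have $p_i^+=p_i+tr_i+t^2\Delta x_i\Delta s_i$. From $Q(\Delta z)\ge0$, (3) and Lemma 3.2 (b),
$$\sum_{i\in J}\Delta x_i\Delta s_i\ge-\sum_{i\notin J}\frac{r_i^2}{4p_i}\ge-\frac{n^3\mu^2}{\pi}.$$
Together with the lower bound on $r_i$, this proves (a).

The assumption of (b) forces $\sigma>0$. Lemma 3.2 (c) and $\pi\le n\mu$ then give
$$\frac54P\le\frac{5\varepsilon\sigma^2n\mu}{4\kappa^2}\le\frac{\sigma\mu}4,\qquad\frac{tn^3\mu^2}{\pi}\le\frac{2P^+n^3\mu}{\kappa\sigma\pi}\le\frac{\sigma\mu}4.$$
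Inserting both bounds in (a) proves (b). □

Part (b) gives no information when $\sigma_k$ is very small, and Mehrotra's rule permits this. The main work in the following proof concerns that case. If $\sigma_k$ tends to zero near a nonoptimal point, the predictors single out a line along which all products change proportionally. We show that the iterates cannot approach such a line with summable stepsizes.

**Theorem 3.5** *For every strictly feasible $z^0$, every $\tau\in(0,1)$ and every $\sigma_{\min}\in[0,1)$, Algorithm 3.1 generates a bounded sequence with $\mu_k\to0$. Every accumulation point solves (1).*

**Proof.** The sequence $\{\mu_k\}$ decreases, so it suffices to exclude a limit $\hat\mu>0$. Assume there is such a limit. Lemma 3.2 (d) yields
$$\sum_kt_k(1-\sigma_k)<\infty. \tag{7}$$
Below, $c$ and $C$ are positive constants that do not depend on $k$ and may change from line to line.

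*Step 1: A fixed group of products tends to zero, and $\sum_kt_k<\infty$.*

Let $P_m^k$ be the sum of the $m$ smallest products at $z^k$. Lemma 3.3 gives $\liminf_kP_1^k=0$, whereas $P_n^k\ge n\hat\mu$. Let $m<n$ be the largest number with $\liminf_kP_m^k=0$, and write $P_k:=P_m^k$. There is a $\gamma>0$ with $P_{m+1}^k\ge2\gamma$ for all $k$. Put $\eta:=\varepsilon\gamma/4$.

Suppose that $P_{k+1}\le\eta$, and let $J$ index the $m$ smallest products at $z^{k+1}$. Then $\sum_{i\in J}p_i^k\le\eta/\kappa^2<\gamma$, and consequently $p_i^k>\gamma$ for $i\notin J$. Thus $J$ also indexes the $m$ smallest products at $z^k$. Lemma 3.4 gives
$$P_{k+1}\ge P_k-C_0t_k\ \text{ if }\sigma_k<\tfrac12,\qquad P_{k+1}\ge P_k+\tfrac14\hat\mu t_k\ \text{ if }\sigma_k\ge\tfrac12, \tag{8}$$
with a constant $C_0$.

Let $R_k:=C_0\sum\{t_j\mid j\ge k,\ \sigma_j<\frac12\}$. By (7), $R_k\to0$. Take $k$ with $R_k<\eta/2$ and $l>k$ with $P_l<\eta/2$. Backward induction with (8) shows that $P_j\le P_l+R_j<\eta$ for $j=l,\dots,k$. Since $P_l$ can be taken arbitrarily small, $P_k\le R_k$.

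Hence $P_k\to0$, the set $J$ is the same for all large $k$, and (8) holds for all large $k$. Summing (8) and using (7) gives $\sum_kt_k<\infty$.

From now on $k$ is large, and in particular $t_k\le1/4$. Let $\bar J$ be the complement of $J$. For $i\in\bar J$, both $x_i^k$ and $s_i^k$ lie in a fixed interval $[c,C]$.

*Step 2: Construction of the line.*

Since $0<P_k\to0$, we have $P_{k+1}<P_k$ infinitely often. For these $k$, Lemma 3.4 (b) implies $\varepsilon\gamma\sigma_k^2<P_{k+1}$. Along this subsequence, therefore, $\sigma_k\to0$. It follows that $\mu_k^a\to0$ and, by Lemma 3.2 (a), that $\alpha_k\to1$.

Pass to a further subsequence along which $z^k\to\hat z$ and $z^k+\alpha_k\Delta z^a\to z^*$. Both limits lie in $\mathcal A$, and
$$0\le z^*\le\hat z,\qquad Q(z^*)=0,\qquad\hat x_i\hat s_i=0\quad(i\in J).$$

For $i\in\bar J$, the predictor equation gives $x_i^*/\hat x_i+s_i^*/\hat s_i=1$, and one of the two terms is zero. Exchanging the names of $x_i$ and $s_i$ affects neither our assumptions nor the algorithm. We may therefore assume that
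$$x_i^*=\hat x_i,\qquad s_i^*=0\qquad(i\in\bar J).$$

With $\hat p_i:=\hat x_i\hat s_i$, define
$$\lambda_k:=\prod_{j\ge k}(1-t_j)^{-1},\qquad E_k:=\sum_{i\in\bar J}\Big|\frac{p_i^k}{\lambda_k}-\hat p_i\Big|,\qquad D_k:=E_k+\sqrt{P_k}.$$
Then $\lambda_{k+1}=(1-t_k)\lambda_k$, $\lambda_k\downarrow1$ and $\liminf_kE_k=0$. The numbers $D_k$ are positive and bounded. The remaining steps concern all large $k$, not only the subsequence.

*Step 3: If $\alpha\ge1/2$, then $|h_i|\le CD$ for all $i\in\bar J$.*

The point $\ell:=z^*+\lambda(\hat z-z^*)$ lies in $\mathcal A$ and satisfies $z^*\le\ell\le\lambda\hat z$. For $i\in J$ we have $\ell_i^x\ell_i^s=0$, so
$$(x_i-\ell_i^x)(s_i-\ell_i^s)\le p_i-(x_is_i^*+s_ix_i^*).$$
For $i\in\bar J$ we have $\ell_i^x=x_i^*$ and $\ell_i^s=\lambda\hat p_i/x_i^*$, so
$$(x_i-\ell_i^x)(s_i-\ell_i^s)=\frac{(x_i-x_i^*)(p_i-\lambda\hat p_i)}{x_i}-\frac{\lambda\hat p_i(x_i-x_i^*)^2}{x_ix_i^*}\le CE^2-c(x_i-x_i^*)^2.$$
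Since $Q(z-\ell)\ge0$, summation gives
$$\sum_{i\in\bar J}(x_i-x_i^*)^2+\sum_{i\in J}(x_is_i^*+s_ix_i^*)\le CD^2. \tag{9}$$

Now let $z^a:=z+\Delta z^a$ and $u_i:=\Delta x_i^a/x_i$. The two relative components of $\Delta z^a$ at any index have sum $-1$. Since $\alpha\ge1/2$, they lie in $[-2,1]$. In particular, $z^a\ge-z$. The predictor equation also gives $s_i^a=-s_iu_i$ and $x_i^as_i^a=-h_i\le p_i/4$. Therefore
$$(x_i^a-x_i^*)(s_i^a-s_i^*)\le\tfrac14p_i+x_is_i^*+s_ix_i^*\qquad(i\in J),$$
$$(x_i^a-x_i^*)(s_i^a-s_i^*)=-p_iu_i^2-s_iu_i(x_i-x_i^*)\le-cu_i^2+C(x_i-x_i^*)^2\qquad(i\in\bar J).$$
From $Q(z^a-z^*)\ge0$ and (9), we obtain $|u_i|\le CD$ on $\bar J$. The claim follows because $h_i=p_iu_i(1+u_i)$.

*Step 4: Estimates for one iteration.*

Put $f:=\Delta z^a$ if $\alpha\ge1/2$, and $f:=0$ otherwise. In the second case $\sigma\ge1/8$ by Lemma 3.2 (a). The vector $g:=\Delta z-f$ lies in $L$. Its right-hand side is $\rho_i=\sigma\mu+h_i$ in the first case and $\rho_i=r_i$ in the second. In both cases, Step 3 and Lemma 3.2 (b) give
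$$|\rho_i|+|\sigma\mu+h_i|\le C(\sigma+D),\qquad|f_i^xf_i^s|\le CD\qquad(i\in\bar J). \tag{10}$$

Let $\Gamma\ge0$ be defined by $\Gamma^2:=\sum_{i\in\bar J}\big((g_i^x)^2+(g_i^s)^2\big)$. From $Q(g)\ge0$ and the identity in (3),
$$\sum_{i\in J}g_i^xg_i^s\ge-\sum_{i\in\bar J}g_i^xg_i^s\ge c\Gamma^2-C(\sigma+D)^2. \tag{11}$$

For $i\in J$, let $\xi,\zeta$ be as in (5). The numbers $a:=1+tf_i^x/x_i$ and $a':=1+tf_i^s/s_i$ lie in $[1-2t,1+t]$, and $t^2g_i^xg_i^s=p_i(\xi-a)(\zeta-a')$. Using (5) and $t\le1/4$, we find
$$\begin{aligned}p_i^+-t^2g_i^xg_i^s&=p_i(a'\xi+a\zeta-aa')\\&\ge(1-2t)p_i(\xi+\zeta)-(1+t)^2p_i\\&\ge(1-8t)p_i+\tfrac12t\sigma\mu.\end{aligned}$$

Sum this over $J$ and insert (11). We have $P\le D^2$ and $(\sigma+D)^2\le2\sigma+2D^2$. Since $t_k\to0$, the term $Ct^2\sigma$ is eventually absorbed by $t\sigma\mu/4$. Hence
$$c(t\sigma+t^2\Gamma^2)\le P^+-P+CtD^2. \tag{12}$$

For $i\in\bar J$,
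$$p_i^+-(1-t)p_i=t(\sigma\mu+h_i)+t^2(f_i^x+g_i^x)(f_i^s+g_i^s).$$
The vectors $f$ are bounded, and $\lambda^+=(1-t)\lambda\ge1$. So (10) gives
$$|E^+-E|\le C\,(t\sigma+t^2\Gamma^2+tD+t^2\Gamma). \tag{13}$$

*Step 5: Summation.*

Put $T_k:=\sum_{j\ge k}t_j$ and $\bar D_k:=\sup_{j\ge k}D_j$. Summing (12) over $j\ge k$ and using $P_j\to0$ yields
$$P_k+c\sum_{j\ge k}(t_j\sigma_j+t_j^2\Gamma_j^2)\le CT_k\bar D_k^2. \tag{14}$$
In particular, $t_j\Gamma_j\le C\bar D_k$ for $j\ge k$, so that $\sum_{j\ge k}t_j^2\Gamma_j\le CT_k\bar D_k$. Summing (13) and using $\liminf_jE_j=0$ now gives
$$E_k\le CT_k\bar D_k^2+CT_k\bar D_k\le CT_k\bar D_k.$$

Together with (14), this shows that $D_k\le C\sqrt{T_k}\,\bar D_k$ for all large $k$. The right-hand side is nonincreasing in $k$, and therefore
$$\bar D_k\le C\sqrt{T_k}\,\bar D_k.$$
This is impossible, because $\bar D_k>0$ and $T_k\to0$. □

### 3.3 Rate of Convergence

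If $\sigma_{\min}>0$, Lemma 3.4 can be applied to groups of every size. This gives a bound that does not involve the problem data.

**Theorem 3.6** *Let $\sigma_{\min}>0$, and put*
$$\gamma_0:=\min_ip_i^0/\mu_0,\qquad\gamma:=\gamma_0(\varepsilon\sigma_{\min}^2/2)^{n-1}.$$
*Then, for all $k$:*

(a) *$\min_ip_i^k\ge\gamma\mu_k$.*

(b) *$\mu_{k+1}\le(1-\delta)\mu_k$, where $\delta>0$ depends only on $n,\tau,\sigma_{\min}$ and $\gamma_0$.*

(c) *$z^k\ge(\gamma/n)z^*$ for every solution $z^*$ of (1).*

**Proof.** For $1\le m\le n$, let $\gamma_m:=\gamma_0(\varepsilon\sigma_{\min}^2/2)^{n-m}$. We show by downward induction on $m$ that $P_m^k\ge\gamma_m\mu_k$ for all $k$. This is clear for $m=n$, and for every $m$ when $k=0$.

Assume that the claim holds for $m+1$, and that for $m$ it fails for the first time at $z^{k+1}$. Let $J$ index the $m$ smallest products at $z^{k+1}$. In the notation of Lemma 3.4,
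$$P^+<\gamma_m\mu_{k+1}\le\gamma_m\mu_k\le P.$$
On the other hand, $P\le P^+/\kappa^2\le\gamma_{m+1}\mu_k/2$. Hence $\pi\ge P_{m+1}^k-P\ge\gamma_{m+1}\mu_k/2$, and so $P^+\le\varepsilon\sigma_k^2\pi$. Lemma 3.4 (b) now gives $P^+\ge P$, a contradiction.

The case $m=1$ is (a), and (b) follows from Lemma 3.3.

For (c) we use the argument of Güler and Ye [2]. Lemma 2.2 and (a) give $s_ix_i^*\le n\mu\le nx_is_i/\gamma$, so $x_i\ge\gamma x_i^*/n$. The proof for $s_i$ is the same. □

For the unmodified centering rule, Theorem 3.5 combines with a standard local argument.

**Proposition 3.7** *Let $\sigma_{\min}=0$, and suppose that (1) has a unique solution $z^*$, with $x^*+s^*>0$. Then $\limsup_k\mu_{k+1}/\mu_k\le1-\tau$ from every strictly feasible starting point.*

**Proof.** By Theorem 3.5, $z^k\to z^*$. If $d\in L$ satisfies $s_i^*d_i^x+x_i^*d_i^s=0$ for all $i$, then $z^*+td$ solves (1) for small $t$, so $d=0$. The Newton systems are thus uniformly nonsingular, and both $\Delta z^a$ and $\Delta z$ are $O(\mu)$.

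If $x_i^*>0$, then $\Delta x_i^a/x_i$, $\Delta x_i/x_i$ and $h_i/p_i$ are $O(\mu)$. Hence $\Delta s_i^a/s_i$ and $\Delta s_i/s_i$ are at least $-1-O(\mu)$. The case $s_i^*>0$ is symmetric. It follows that $\alpha_k\to1$, $\sigma_k\to0$ and $\liminf_kt_k\ge\tau$. Now apply (6). □

## 4 Solution of Linear Programs and QP-Subproblems

In the following two settings, a strictly feasible point of the original problem need not be known.

### 4.1 The Homogeneous Model

Let $A$ in (2) have full row rank. For $w=(x,y,s,\varphi,\psi)$ with scalars $\varphi,\psi$, put
$$\mathcal R(w):=(Ax-b\varphi,\ A^Ty+s-c\varphi,\ b^Ty-c^Tx-\psi).$$
The complementary variables are $z=((x,\varphi),(s,\psi))$. Choose any $w^0$ with $z^0>0$, write $\mathcal R(w^0)=(\bar r_1,\bar r_2,\bar r_3)$, and set
$$N(w):=x^T\bar r_2-y^T\bar r_1-\varphi\bar r_3.$$
A direct calculation shows that $\mathcal R(w)=\theta\mathcal R(w^0)$ implies $Q(z)=\theta N(w)$.

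The self-dual embedding of Ye, Todd and Mizuno [14] consists of the equations
$$\mathcal R(w)=\theta\mathcal R(w^0),\qquad N(w)=Q(z^0). \tag{15}$$
On their solution set, $z$ determines $\theta=Q(z)/Q(z^0)$ and then $y$. Counting equations, we see that the projection $\mathcal A$ onto the $z$-variables has dimension at least $n+1$. The form $Q$ vanishes on the parallel subspace $L$, so the dimension is exactly $n+1$. Thus (15) is a problem of the form (1), and $z^0$ is strictly feasible for it.

Algorithm 3.1 applied to (15) is the usual homogeneous predictor-corrector method; see, e.g., [11]. The predictor changes the residual by $-\mathcal R(w^k)$, and the combined direction changes it by $-(1-\sigma_k)\mathcal R(w^k)$. Moreover, $\mu_k^a/\mu_k=1-\alpha_k$ and $t_k=\min\{1,\tau\hat t_k\}$.

**Corollary 4.1** *Apply Algorithm 3.1 to (15), from any $w^0$ with $z^0>0$. The iterates are bounded, and every accumulation point $w$ satisfies $\mathcal R(w)=0$. Moreover:*

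(a) *If (2) and its dual are strictly feasible, then $\varphi>0$ and $(x,y,s)/\varphi$ is optimal. This includes the case $\sigma_{\min}=0$.*

(b) *If $\sigma_{\min}>0$, then for every program (2) one of the following holds. Either $\varphi>0$ and $(x,y,s)/\varphi$ is optimal, or $\psi>0$ and $w$ certifies primal or dual infeasibility.*

**Proof.** Theorem 3.5 gives boundedness and $\theta_k\to0$. Hence $\mathcal R(w)=0$ and $Q(z)=0$. If $\varphi>0$, these are the optimality conditions for $(x,y,s)/\varphi$.

(a) Suppose that $\varphi=0$, and let $(\bar x,\bar y,\bar s)$ be strictly feasible. Then $\psi=b^Ty-c^Tx=-\bar x^Ts-\bar s^Tx$. This forces $w=0$, which contradicts $N(w)>0$.

(b) By linear programming duality and Farkas' lemma, there is a $w^*$ with $\mathcal R(w^*)=0$, $z^*\ge0$ and $\varphi^*+\psi^*>0$. It satisfies
$$N(w^*)=(x^*)^Ts^0+(s^*)^Tx^0+\varphi^*\psi^0+\psi^*\varphi^0>0,$$
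so a positive multiple of $w^*$ solves the embedded problem. Theorem 3.6 (c) gives $\varphi+\psi>0$. If $\psi>0$, then $\varphi=0$, $Ax=0$, $A^Ty\le0$ and $b^Ty-c^Tx>0$, which is a Farkas certificate. □

### 4.2 QP-Subproblems

The subproblems in [3] are problems LCP$(q,M)$ in which $M$ is symmetric and its eigenvalues are at least a known number $\rho>0$. The solution $x^*$ satisfies $(x^*)^TMx^*=-q^Tx^*$, and so $\|x^*\|\le\|q\|/\rho$.

Choose $U>\|q\|/\rho$, and consider the monotone problem with data
$$\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad\begin{pmatrix}q\\Ue\end{pmatrix}$$
in the variables $(x,v)$. It is the optimality system for minimizing $\frac12x^TMx+q^Tx$ over $0\le x\le Ue$, so each of its solutions has $x=x^*$. The point $x=Ue/2$ with a sufficiently large $v>0$ is strictly feasible.

By Theorem 3.5, Algorithm 3.1 generates positive vectors that converge to $x^*$. At a nonstationary outer iterate, the exact solution satisfies the strict descent test [3, Proposition 3.3]. Hence, for every positive tolerance, all three acceptance tests of [3, Algorithm 3.2] hold after finitely many inner iterations.

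## 5 Cycling with Separate Stepsizes

For linear programs, the textbook method [8, 12] uses separate ratio tests for $x$ and $s$.

- In (S.1), it takes the largest $\alpha^P,\alpha^D\in[0,1]$ with $x+\alpha^P\Delta x^a\ge0$ and $s+\alpha^D\Delta s^a\ge0$. It evaluates $\mu^a$ at the resulting pair and sets $\sigma=(\mu^a/\mu)^3$.
- In (S.3), it uses $t^P=\min\{1,\tau\hat t^P\}$ for $x$ and $t^D=\min\{1,\tau\hat t^D\}$ for $s$. Here $\hat t^P$ and $\hat t^D$ are the respective steps to the boundary.

**Theorem 5.1** *For every rational $\tau\in[40/41,1)$ there are a linear program (2) with rational data and a strictly feasible starting point from which the method with separate stepsizes has period two. The duality gap is constant and positive, and the primal feasible set has dimension at most three.*

**Proof.** We first prescribe two points and the directions at them. We then choose the constraints so that the method produces exactly these directions.

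*Step 1: Building blocks.*

A *type* is a rational quadruple $(\xi,\zeta,\beta,\beta')$ with $\xi,\zeta>0$ and
$$\beta^2+15=\xi\zeta(\beta'^2+15),\qquad\frac1p:=4\xi+\zeta-\frac{\beta^2+15}4>0. \tag{16}$$
Each copy of a type contributes two indices $i$ and $\bar\imath$, with these entries:

| index | $x$ | $s$ | $\Delta x^a$ | $\Delta s^a$ |
|---|---|---|---|---|
| $i$ | $1$ | $p$ | $(\beta-1)/2$ | $-p(\beta+1)/2$ |
| $\bar\imath$ | $p\zeta$ | $\xi$ | $-p\zeta(\beta'+1)/2$ | $\xi(\beta'-1)/2$ |

Let $\Pi$ be the permutation matrix that exchanges $i$ and $\bar\imath$ in every copy. Define
$$x':=\Pi s,\qquad s':=\Pi x,\qquad d:=x'-x,$$
$$\Delta x:=4d,\qquad\Delta s:=s'-s=-\Pi d.$$
At every index $l$, we have
$$s_l\Delta x_l^a+x_l\Delta s_l^a=-x_ls_l,\qquad s_l\Delta x_l+x_l\Delta s_l=1-x_ls_l-\Delta x_l^a\Delta s_l^a. \tag{17}$$
The first identity is immediate. At $i$, the second is the definition of $p$. At $\bar\imath$, it reads $1/p=4\xi+\zeta-\xi\zeta(\beta'^2+15)/4$, which follows from (16).

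Let $V$ be the span of $d$, $\Delta x^a$ and $\Pi\Delta s^a$. We shall arrange that $V\perp\Pi V$. The space $V$ is also spanned by
$$d,\qquad2\Delta x^a-2\Pi\Delta s^a-d,\qquad2\Delta x^a+2\Pi\Delta s^a.$$
The entries of these three vectors form the vector $X$ at $i$ and the vector $pY$ at $\bar\imath$, where
$$X=(\xi-1,\ \beta-\xi\beta',\ \beta+\xi\beta'-1-\xi)^T,$$
$$Y=(1-\zeta,\ \beta-\zeta\beta',\ -\beta-\zeta\beta'-1-\zeta)^T.$$

Call $W:=p\cdot(\text{number of copies})$ the *weight* of a type, and let $Z:=\frac12(XY^T+YX^T)$. Then $V\perp\Pi V$ holds precisely if
$$\sum_{\text{types}}WZ=0. \tag{18}$$
This condition and the one imposed in Step 3 are homogeneous in the weights. We may therefore use positive rational numbers of copies and clear denominators at the end.

*Step 2: Six types that satisfy (18).*

Recall that $\kappa=1-\tau\le1/41$. Put
$$K_2:=-\frac{21}{20},\qquad K_3:=\frac{1+\kappa}{1-\kappa},\qquad\nu:=\frac{379}{20}-K_3>0,\qquad K_4:=\frac{379}{20}+\frac{52}{7\nu},$$
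$$\omega_2:=\frac4{25},\qquad\omega_3:=\frac{21}{25}\cdot\frac{52}{7\nu^2+52},\qquad\omega_4:=\frac{21}{25}\cdot\frac{7\nu^2}{7\nu^2+52}.$$
With weights proportional to $\omega_3$ and $\omega_4$, the points $K_3$ and $K_4$ have mean $379/20$ and variance $52/7$. Consequently,
$$\sum_{j=2}^4\omega_j=1,\qquad\sum_{j=2}^4\omega_jK_j=\frac{63}4,\qquad\sum_{j=2}^4\omega_jK_j^2=\frac{4929}{16}. \tag{19}$$

Let $\xi_j:=(K_j-1)/(K_j+1)$, so that $\xi_2=41$, $\xi_3=\kappa$ and $\frac12<\xi_4<1$. Let $\beta_2:=25$ and $\beta_3:=\beta_4:=0$. We use the following types, all of which have $Z_{12}=0$.

| type | $(\xi,\zeta,\beta,\beta')$ | $W$ | $W\cdot(Z_{11},Z_{22},Z_{13},Z_{23},Z_{33})$ |
|---|---|---|---|
| 1 | $(\frac{23}{19},\frac{23}{19},\frac{103}{38},\frac12)$ | $\frac{361}{16}$ | $(-1,\,100,\,-\frac{63}4,\,-105,\,-\frac{2205}{16})$ |
| $j=2,3,4$ | $(\xi_j,1/\xi_j,\beta_j,\beta_j)$ | $\frac14\omega_j(K_j^2-1)$ | $\omega_j(1,\,-\beta_j^2,\,K_j,\,-K_j\beta_j^2,\,K_j^2(1-\beta_j^2))$ |
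| 5 | $(1,1,2,2)$ | $5$ | $(0,0,0,0,-60)$ |
| 6 | $(1,1,1,1)$ | $W_6$ | $(0,0,0,0,0)$ |

Each quadruple satisfies the equation in (16). For types 1, 2, 5 and 6, the values of $1/p$ are $\frac{2691}{5776}$, $4+\frac1{41}$, $\frac14$ and $1$. For types 3 and 4, we have $1/p=4\xi+1/\xi-\frac{15}4\ge\frac14$.

Condition (18) follows from (19) and
$$\omega_2\beta_2^2=100,\qquad\omega_2\beta_2^2K_2=-105,\qquad\omega_2\beta_2^2K_2^2=\tfrac{441}4.$$
It holds for every $W_6>0$.

*Step 3: The centering target.*

The gap is $x^Ts=\sum W(1+\xi\zeta)$, and the number of indices is $n=2\sum W/p$. For $j=2,3,4$,
$$W/p=\tfrac1{16}\omega_j\big[5K_j^2-24K_j+35-\beta_j^2(K_j^2-1)\big].$$
Using (19), we obtain
$$x^Ts=\frac{445}8+\frac{4913}{32}+10+2W_6=\frac{7013}{32}+2W_6,$$
$$n=2\Big(\frac{2691}{256}+\frac{18993}{256}+\frac54+W_6\Big)=\frac{5501}{32}+2W_6.$$
Since $5501/7013<(12/13)^3<1$, there is a rational $W_6>0$ for which
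$$(12/13)^3\,x^Ts/n=1. \tag{20}$$
Fix this value and clear denominators in the numbers of copies.

*Step 4: The iteration.*

Choose a rational matrix $A$ of full row rank with $\ker A=V$. Put $b:=Ax$ and $c:=s$. Then $(x,s)$ is strictly feasible for (2), with $y=0$. Both $(\Delta x^a,\Delta s^a)$ and $(\Delta x,\Delta s)$ lie in $V\times\Pi V\subseteq V\times V^\perp=L$.

By (17), the first of these is the predictor. Its smallest primal and smallest dual relative components both equal $-13$, and are attained in type 2. Hence $\alpha^P=\alpha^D=1/13$ and $\sigma=(12/13)^3$. By (20), $\sigma\mu=1$. The second identity in (17) now shows that $(\Delta x,\Delta s)$ is the combined direction.

The ratios $x_l'/x_l$ are the numbers $\xi$ and $1/\zeta$. Their minimum is $\kappa$, attained in type 3. Thus $\hat t^P=1/(4\tau)$ and $t^P=1/4$.

The ratios $s_l'/s_l$ are the numbers $\zeta$ and $1/\xi$. Their minimum is $1/41$, attained in type 2. Thus $\tau\hat t^D=41\tau/40\ge1$ and $t^D=1$.

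The next iterate is therefore $(x',s')=(\Pi s,\Pi x)$. It differs from $(x,s)$ and has the same gap.

Finally, apply $\Pi$ to (17) and exchange the primal and dual variables. The vectors $(\Pi\Delta s^a,\Pi\Delta x^a)$ and $(\Pi\Delta s,\Pi\Delta x)$ again lie in $V\times\Pi V$. By the argument just given, they are the predictor and the combined direction at $(x',s')$, and the stepsizes are $t^P=1$ and $t^D=1/4$. The method returns to $(\Pi s',\Pi x')=(x,s)$. □

## 6 Concluding Remarks

For linear programs and strictly feasible starting points, Mehrotra's corrector and centering rule need no safeguard when the stepsizes are equal. In particular, the common stepsize solves the program of Theorem 5.1 from the very point at which separate stepsizes cycle. The cycle is a statement in exact arithmetic, and we have not examined its stability.

There is a simple way to retain separate stepsizes. Accept them whenever they reduce the gap by a fixed factor less than one, and perform an iteration of Algorithm 3.1 otherwise. If they are accepted infinitely often, the gap tends to zero by monotonicity. If not, Theorem 3.5 applies to the tail of the sequence.

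Two questions remain open. The first is whether, for linear programs, the accumulation points are always strictly complementary when $\sigma_{\min}=0$. This would remove the lower bound on $\sigma_k$ from Corollary 4.1 (b). The second is whether the common stepsize also gives convergence from infeasible starting points without the homogeneous model.
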